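# Sharp Worst-Case Bounds on Tube Handover in Asynchronous Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asynchronous tube-based model predictive control (MPC) computes new tubes in the background. Existing guarantees preserve feasibility during updates, but do not say when a new tube can take over from an old one. This paper determines the worst-case handover time for linear systems with additive disturbances. Suppose that two system level tubes of horizon $N$ share a terminal set and occupy at most a fraction $\theta<1$ of the constraint capacity left by that set. Then a handover is possible in $(N-1)\lceil\theta/(1-\theta)\rceil$ steps, and on some plants no controller is faster. The bound is attained by a primary process of the size of tube-MPC that gives each disturbance its own fusion weights. For any prescribed tightenings, we construct a plant with the same admissible weights on which the shortest weight schedule is time-optimal among all controllers. For two fixed tubes and a vanishing margin $\varepsilon$, the length of this schedule is bounded, of order $\log(1/\varepsilon)$, or of order $\varepsilon^{-1/\kappa}$ for an integer $\kappa<N$. Finally, we give plants on which seven steps suffice, while every scheme that predicts with Toeplitz responses needs arbitrarily many.

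*Keywords:* Predictive control, Robust control, Constrained linear systems, Fundamental limitations

## 1. Introduction

Tube-based model predictive control (MPC) reserves part of every constraint for the response to future disturbances. System level tube-MPC (SLTMPC) optimizes this response online, over maps with Toeplitz structure (Sieber et al., 2021). To lower the computational cost, Sieber et al. (2022) move the optimization to a slow *secondary process*. A fast *primary process* controls the plant using a convex combination of the tubes in a finite memory.

That scheme is recursively feasible because it overwrites a stored tube only when the weight of the tube is zero. If the memory is full and no weight vanishes, the new tube is discarded. The guarantee is therefore compatible with never retiring a tube. A stronger guarantee would include a deadline by which the new tube can be used on its own. We call this a *handover*, and we ask how short the deadline can be.

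The obstacle is that a tube controller spreads its response over several steps. During a handover, the late part of the old response overlaps with the early part of the new one. Their sum may violate a constraint that each satisfies separately.

*Contributions:* We consider linear time-invariant systems with additive disturbances and polytopic constraints. Except in Proposition 6, the stored tubes share a terminal set.

1. We formulate a primary process whose weights follow a schedule computed by linear programming. For any tightening data, we construct a plant with the same schedules on which no controller is faster (Theorem 3).
2. We find the exact worst-case handover time for a given horizon and constraint utilization (Theorem 4). This gives, to within one horizon, the time span that a first-in-first-out memory must cover (Corollary 5). Proposition 6 treats individually scaled terminal sets.
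3. For two fixed tubes, we classify the growth of the shortest schedule as the constraint margin vanishes (Theorem 7). Each rate is also the order of the optimal handover time of a fixed plant with symmetric box constraints (Corollary 8).
4. We show that Toeplitz predictions can slow a handover by an unbounded factor, even if the tubes are reoptimized at every step (Theorem 9).

*Related Work:* Tube fusion is due to Kögel and Findeisen (2020), and Sieber et al. (2022) extend it to system level tubes. Sieber et al. (2024) allow model uncertainty and non-Toeplitz responses, and keep the shifted fused tube in a memory slot. The old tube then survives inside the combination. The lower bounds in Theorems 3 and 4 concern the plant state, so they hold however the memory is organized.

Gros and Zanon (2022) give conditions for safe parameter updates in robust MPC. Schutz et al. (2026) bound transition times between invariant sets of a given plant by set computations. We are not aware of earlier sharp bounds in terms of the tubes.

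Several of our tools are known. The feasibility proof is the shifting argument for disturbance feedback (Goulart et al., 2006). The principle that slow variation nearly preserves an $\ell_1$ bound is classical (Dahleh and Dahleh, 1991). The bounded case of Theorem 7 rests on a theorem of Pólya (1928), and is a lattice counterpart of results on stochastic dominance after adding independent noise (Pomatto et al., 2020; Mu et al., 2021).

Section 2 defines the handover problem. Section 3 presents the scheduled primary process and the bounds, Section 4 evaluates them on examples, and Section 5 concludes.

## 2. Preliminaries

### 2.1 Notation and Basic Definitions

Inequalities between vectors and maxima of vectors are taken row by row. We write $(x,u)$ for stacked vectors or matrices, $\mathbf 1$ for the vector of ones, and $\oplus$ for the Minkowski sum. The sum of the absolute coefficients of a polynomial $E$ is $\|E\|_1$.

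A *weight* is a point of the probability simplex with vertices $e_0,\dots,e_{M-1}$. Given objects $c_0,\dots,c_{M-1}$ and $\lambda\in\mathbb R^M$, we write $c(\lambda)=\sum_j\lambda_jc_j$. When only the indices $0$ and $1$ are involved, we identify the vector $(1-\lambda,\lambda)$ with the scalar $\lambda$.

### 2.2 System Level Tubes

Consider the system
$$x(k+1)=Ax(k)+Bu(k)+w(k),\qquad w(k)\in\mathcal W,\tag{1}$$
where $\mathcal W$ is compact and convex. The constraints form a compact polytope $\mathcal X\times\mathcal U=\{y\mid Hy\le b\}$ in $y=(x,u)$. Both $\mathcal W$ and $\mathcal X\times\mathcal U$ contain the origin in their interior. We fix a horizon $N\ge2$ and a stabilizing terminal gain $K_f$, and put $A_f=A+BK_f$.

A memory *entry* $j$ consists of responses $\Phi_j^l=(\Phi_{x,j}^l,\Phi_{u,j}^l)$ for the lags $l=1,\dots,N$, with
$$\Phi_{x,j}^1=I,\qquad \Phi_{x,j}^{l+1}=[A\ B]\Phi_j^l\quad(l<N).\tag{2}$$
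We set $\Gamma_j=[A\ B]\Phi_j^N$. The responses are Toeplitz in that they depend only on the lag.

**Definition 1 (Load).** The load of entry $j$ at lag $l$ is $a_j^l=\max_{w\in\mathcal W}H\Phi_j^lw\ge0$. Its total load is $\bar a_j=\sum_{l=1}^Na_j^l$.

The tubes of entry $j$ tighten the constraints at prediction step $i$ by $\sum_{l\le i}a_j^l$. A compact convex terminal set $\mathcal Z_f\ni0$ leaves the *capacity*
$$h=b-\max_{z\in\mathcal Z_f}H(z,K_fz).$$
We call $\mathcal Z_f$ *valid* for entry $j$ if $A_f\mathcal Z_f\oplus\Gamma_j\mathcal W\subseteq\mathcal Z_f$ and $\bar a_j\le h$.

**Assumption 1.** All entries use the same valid terminal set $\mathcal Z_f$.

For example, $\mathcal Z_f=\{0\}$ is valid for all finite impulse response entries ($\Gamma_j=0$) whose tubes fit in the constraints. Assumption 1 holds throughout, except in Proposition 6.

Let $\mathcal R_j$ be the set of states at which tube-MPC with entry $j$ is feasible. This is problem (3) below with $\lambda\equiv e_j$.

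**Definition 2 (Handover time).** The handover time $T^*$ is the least $T$ with the following property. For every $x(0)\in\mathcal R_0$, some causal, possibly nonlinear controller ensures $Hy(k)\le b$ for $k<T$ and $x(T)\in\mathcal R_1$, for all disturbance sequences.

In the scheme of Sieber et al. (2022) with two slots, any state in $\mathcal R_0$ is an allowed initial state, and entry 0 cannot be overwritten before the state has reached $\mathcal R_1$.

## 3. System Level Tube-MPC with Scheduled Handover

We first introduce a primary process that meets a deadline, and then construct plants on which this deadline is optimal. The remaining subsections evaluate the deadline and compare it with Toeplitz schemes.

### 3.1 Primary Process: Scheduled Weights

We assign a weight $\lambda(s)$ to the disturbance $w(s)$ and keep it for the whole response to that disturbance. At time $k$, the primary process solves
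$$
\begin{aligned}
\min_{\mathbf z,\mathbf v}\quad&\|z_N\|_P^2+\sum_{i=0}^{N-1}\big(\|z_i\|_Q^2+\|v_i\|_R^2\big)\\
\text{s.t.}\quad&z_0=x(k),\quad z_{i+1}=Az_i+Bv_i,\quad z_N\in\mathcal Z_f,\\
&H(z_i,v_i)+\sum_{l=1}^ia^l(\lambda(k+i-l))\le b,\qquad i=0,\dots,N-1,
\end{aligned}\tag{3}
$$
and applies $v_0$. The weights are parameters, so (3) has the size of ordinary tube-MPC. Only $\lambda(k),\dots,\lambda(k+N-2)$ appear in it. The choice of cost plays no role below.

**Definition 3 (Schedule).** A sequence of weights is *admissible* if
$$\ell(t):=\sum_{l=1}^Na^l(\lambda(t-l))\le h\qquad\text{for all }t\in\mathbb Z.\tag{4}$$
It is a *schedule of length $S\ge0$* if, in addition, $\lambda(s)=e_0$ for $s<0$ and $\lambda(s)=e_1$ for $s\ge S$. The least length is $S^*$, with $S^*=\infty$ if there is no schedule.

For fixed $S$, finding a schedule is a linear feasibility problem.

**Proposition 1.** For admissible weights, problem (3) is recursively feasible. Moreover, $T^*\le N-1+S^*$.

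*Proof.* Let $y_i=(z_i,v_i)$ be feasible at time $k$, and put $y_N=(z_N,K_fz_N)$. Since $Hy_N\le b-h$ and $\ell(k+N)\le h$, the inequality in (3) also holds for $i=N$. Consider the candidate
$$\hat y_i=y_{i+1}+\Phi^{i+1}(\lambda(k))w(k)\quad(i<N),\qquad \hat z_N=A_fz_N+\Gamma(\lambda(k))w(k).\tag{5}$$
By (2), it starts at $x(k+1)$ and obeys the nominal dynamics. Assumption 1 and convexity give $\hat z_N\in\mathcal Z_f$. Furthermore,
$$H\hat y_i+\sum_{l=1}^ia^l(\lambda(k+1+i-l))\le Hy_{i+1}+\sum_{l=1}^{i+1}a^l(\lambda(k+1+i-l))\le b.$$
Thus the candidate is feasible.

Now delay a shortest schedule by $N-1$ steps. Then (3) has feasible set $\mathcal R_0$ at time $0$ and feasible set $\mathcal R_1$ at time $N-1+S^*$. ∎

### 3.2 A Matching Lower Bound

Schedules describe only a small class of controllers. Nevertheless, they give the best guarantee that can be derived from the tightenings.

By *load data* we mean arbitrary vectors $a_j^l\in\mathbb R_{\ge0}^p$, for $0\le j<M$ and $1\le l\le N$, together with a capacity $h>0$ such that $\bar a_j\le h$. Given such data and a small $\eta>0$, append an extra row of capacity 1. In this row, each entry $j\ne0$ has load $\eta$ at lag 1, and all other loads vanish. Denote the extended data by $\hat a_j^l$ and $\hat h$.

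Our plant has states $\xi\in\mathbb R$, $\sigma_1,\dots,\sigma_N\in\mathbb R^{p+1}$, $\psi\in\mathbb R^{p+2}$ and inputs $\mu\in\mathbb R^M$, $\nu\in\mathbb R^{p+1}$. Its dynamics are
$$
\begin{aligned}
\xi^+&=w_\xi,\\
\sigma_l^+&=\sigma_{l+1}+\hat a^{l+1}(\mu)+w_{\sigma_l}\quad(l<N),\qquad \sigma_N^+=w_{\sigma_N},\\
\psi^+&=\big(\xi-\mathbf 1^\top\mu,\ \ \sigma_1+\hat a^1(\mu)-\nu\big)+w_\psi .
\end{aligned}\tag{6}
$$
One may view $\xi$ as a job that $\mu$ divides among $M$ machines. The registers $\sigma_l$ hold the resulting future demand for resources, $\nu$ supplies those resources, and $\psi$ records any mismatch.

We let $w_\xi\in[-\eta^3,1]$, and all other disturbance components lie in $[-\eta^3,\eta^3]$. The constraints are
$$\nu\le\hat h+N\eta^3\mathbf 1,\qquad \mu\ge-\eta^2\mathbf 1,\qquad\|\psi\|_\infty\le\eta^2,\qquad\|(x,u)\|_\infty\le1/\eta.\tag{7}$$
Entry $j$ is the response of the static gain
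$$K_j:\qquad \mu=\xi e_j,\qquad \nu=\sigma_1+\hat a_j^1\xi .$$
We take $K_f=K_0$ and $\mathcal Z_f=\{0\}$.

Under $K_j$, the response of $\nu$ at lag $l$ is $\hat a_j^lw_\xi+w_{\sigma_l}$, and $\Gamma_j=(A+BK_j)^N=0$. The first $p$ constraints on $\nu$ therefore have loads $a_j^l+\eta^3\mathbf 1$ and capacity $h+N\eta^3\mathbf 1$. These offsets cancel in (4).

In every other row, the total load of each entry is $O(\eta)$ times the capacity. Indeed, it is at most $\eta+N\eta^3$ in the extra row, at most $\eta^3$ in the rows for $\mu$ and $\psi$, and $O(1)$ in the last constraint of (7). Since $\ell(t)\le\sum_j\bar a_j$, these rows do not restrict the weights for small $\eta$. Hence the plant satisfies Assumption 1 and has exactly the schedules of the given data.

Let $x^\circ$ be the state with $\xi=0$, $\psi=0$, and every $\sigma_l$ equal to the unit vector of the extra row. The undisturbed trajectory under $K_0$ has $\mu=0$ and $\psi=0$, supplies one unit in the extra row for $N$ steps, and ends at the origin. Thus $x^\circ\in\mathcal R_0$ for small $\eta$.

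Call a disturbance *pure* if all components other than $w_\xi$ vanish. Consider a trajectory from $x^\circ$ under pure disturbances that satisfies the constraints at times $t$ and $t+1$. Unrolling (6) gives
$$\mu(t)\ge-\eta^2\mathbf 1,\qquad|\mathbf 1^\top\mu(t)-\xi(t)|\le\eta^2,\tag{8}$$
$$\sigma_{t+1}(0)+\sum_{l=1}^N\hat a^l(\mu(t+1-l))\le\hat h+(\eta^2+N\eta^3)\mathbf 1,\tag{9}$$
with the conventions $\mu(t)=0$ for $t<0$ and $\sigma_l=0$ for $l>N$. In particular, (8) forces $\mu(t)=O(\eta^2)$ whenever $\xi(t)=0$.

**Lemma 2.** Fix $T\ge0$ and the pure disturbance $w_\xi\equiv1$. Suppose that, along a sequence $\eta\to0$, some inputs take $x^\circ$ to $\mathcal R_1$ at time $T$ within the constraints. Continue these trajectories using the candidates (5) for entry 1. Then, along a subsequence, the limits
$$\lambda(s)=\lim_{\eta\to0}\mu(s+1),\qquad s\ge0,$$
exist. Extended by $e_0$ for $s<0$, they are admissible for the data. They equal $e_0$ for $s\le N-2$ and $e_1$ for $s\ge T$.

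*Proof.* The continued trajectories satisfy the constraints at all times, and $\xi(t)=1$ for $t\ge1$. By (8) and a diagonal argument, the limits exist along a subsequence and are weights.

For $1\le t\le N-1$, the extra row of (9) reads
$$1+\eta\sum_{j\ne0}\mu_j(t)\le1+\eta^2+N\eta^3.$$
Hence $\lambda(s)=e_0$ for $s\le N-2$, and $\ell(t)=\bar a_0\le h$ for $t<N$. For $t\ge N$, the first $p$ rows of (9) give $\ell(t)\le h$ in the limit.

Finally, let $y_i$ be the feasible solution used at time $T$, extended by zero for $i\ge N$. Iterating (5) gives
$$y(T+i)=y_i+\sum_{l=1}^{\min(i,N)}\Phi_1^lw(T+i-l).\tag{10}$$
This continuation satisfies the constraints for all disturbances. Taking $w=0$ from time $T$ on, (8) shows that the $\mu$-part of $y_i$ is $O(\eta^2)$ for $i\ge1$. Taking $w_\xi\equiv1$ then gives $\mu(T+i)=e_1+O(\eta^2)$ for $i\ge1$. ∎

**Theorem 3.** For any load data with $S^*<\infty$ and all sufficiently small $\eta$, the plant (6), (7) has
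$$T^*=N-1+S^*.$$
If $S^*=\infty$, then $T^*\to\infty$ as $\eta\to0$.

*Proof.* The upper bound is Proposition 1. Suppose that $T^*$ equals a fixed integer $T$ along a sequence $\eta\to0$. Lemma 2 gives $T\ge N-1$, and shows that $s\mapsto\lambda(s+N-1)$ is a schedule of length $T-N+1$. Thus $T\ge N-1+S^*$. Both claims follow, because a bounded sequence of integers has a constant subsequence. ∎

The lower bound uses a single disturbance sequence before time $T$. It therefore holds even for controllers that know this sequence in advance.

### 3.3 Worst-Case Guarantees

**Theorem 4.** Let $0<\theta<1$ and $q=\lceil\theta/(1-\theta)\rceil$. If Assumption 1 holds and $\bar a_0,\bar a_1\le\theta h$, then
$$T^*\le(N-1)q.$$
For every $N\ge2$ and every such $\theta$, equality holds for some plant and two entries generated by static gains.

*Proof.* Put $\lambda(s)=0$ for $s<0$ and
$$\lambda(s)=\min\Big\{1,\ \frac{1+\lfloor s/(N-1)\rfloor}{q}\Big\}\qquad(s\ge0).$$
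This sequence is nondecreasing and rises by at most $1/q$ over $N$ consecutive indices. Therefore
$$\ell(t)\le(1-\lambda(t-N))\,\bar a_0+\lambda(t-1)\,\bar a_1\le(1+1/q)\theta h\le h.\tag{11}$$
It is a schedule of length $(N-1)(q-1)$, so Proposition 1 gives the bound.

For equality, choose $\theta'\in(0,\theta)$ with $\theta'/(1-\theta')>q-1$. Take $M=2$, $p=1$, $h=1$ and $a_0^N=a_1^1=\theta'$, with all other loads zero. Condition (4) becomes
$$\lambda(s)-\lambda(s-N+1)\le(1-\theta')/\theta'.$$
Every schedule thus has $\lambda(s)\le(q-1)(1-\theta')/\theta'<1$ for $s<(N-1)(q-1)$. Hence $S^*\ge(N-1)(q-1)$. For small $\eta$, both entries of the plant (6), (7) use at most a fraction $\theta$ of every capacity, and Theorem 3 applies. ∎

We next consider a memory that accepts every update and always drops its oldest entry.

**Corollary 5.** Suppose that the memory initially holds entry 0 and that $x(0)\in\mathcal R_0$. Further entries arrive at nonnegative times at least $\tau$ steps apart, and the $M$ most recent entries are kept. Let all entries satisfy Assumption 1 and $\bar a_j\le\theta h$, with $\theta$ and $q$ as in Theorem 4.

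(i) If $(M-1)\tau\ge(N-1)/(1-\theta)$, the weights can be chosen causally so that (3) is always feasible and involves only stored entries.

(ii) If $(M-1)\tau<(N-1)q$, there are a plant, an initial state and a stream of entries for which no controller robustly satisfies the constraints and keeps the state feasible for the stored entries.

The two thresholds differ by at most $N-1$.

*Proof.* (i) Let $J(k)$ be the newest entry at time $k$, with $J(k)=0$ for $k<0$. This entry remains stored at least through time $k+(M-1)\tau$. Set $L=\lceil(N-1)\theta/(1-\theta)\rceil$ and
$$\lambda(s)=\frac1L\sum_{i=N-1}^{N+L-2}e_{J(s-i)}.$$
At time $k$, problem (3) involves only $J(k-N-L+2),\dots,J(k-1)$. These entries are stored, since $N+L-2<(N-1)/(1-\theta)$. At $k=0$ they all equal entry 0, so (3) is initially feasible.

Each $\ell(t)$ involves $L+N-1$ arguments of $J$, and each argument has weight at most $1/L$ at each lag. Hence $\ell(t)\le\theta h(L+N-1)/L\le h$, and Proposition 1 applies.

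(ii) Take the extremal plant of Theorem 4 and send copies of entry 1 at times $0,\tau,2\tau,\dots$. At time $(M-1)\tau<T^*$, the memory contains nothing else. ∎

Sieber et al. (2022) also allow each entry its own terminal set $\alpha_j\mathcal X_f$. To leading order as $\theta\to1$, this adds the time constant of the terminal controller to the factor $N-1$.

**Proposition 6.** Let $\mathcal X_f\ni0$ be compact and convex with $A_f\mathcal X_f\subseteq\rho\mathcal X_f$, where $0\le\rho<1$. Put $f=\max_{z\in\mathcal X_f}H(z,K_fz)$. Suppose that, for $j=0,1$, some $\alpha_j\ge0$ and $0<\theta<1$,
$$\alpha_jA_f\mathcal X_f\oplus\Gamma_j\mathcal W\subseteq\alpha_j\mathcal X_f,\qquad\bar a_j+\alpha_jf\le\theta b.$$
Define $\omega=1/(1-\rho)$ and $L^*=(N-1+\omega)\theta/(1-\theta)$. Then a handover from entry 0 with terminal set $\alpha_0\mathcal X_f$ to entry 1 with some valid terminal set $\beta\mathcal X_f$ is possible in $N-1+\lceil L^*\rceil$ steps. For all $N,\rho,\theta$, there is a scalar plant on which it takes at least $L^*-N-\omega$ steps.

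*Proof.* Let $L=\lceil L^*\rceil$, and let $\lambda(s)$ be $(s-N+2)/L$ clipped to $[0,1]$. At time $k$, use the terminal set $\beta_k\mathcal X_f$ in (3), where
$$\beta_k=\alpha(\lambda(k-1))+c,\qquad c=(\omega-1)\alpha_0/L.$$
We have $\beta_k\le\alpha(\lambda(k))+c+\alpha_0/L$ and $\rho(c+\alpha_0/L)=c$. Consequently,
$$\beta_kA_f\mathcal X_f\oplus\Gamma(\lambda(k))\mathcal W\subseteq\beta_{k+1}\mathcal X_f.$$
Arguing as in (11), we also obtain
$$\ell(k+N)+\beta_kf\le(1+N/L)\theta b+cf\le\big(1+(N-1+\omega)/L\big)\theta b\le b.$$
These are the two properties needed for candidate (5). The problem is initially feasible because $\beta_0\ge\alpha_0$. From time $N-1+L$ on, it uses only entry 1 and $\beta=\alpha_1+c$, which is valid by the last two displays.

For the lower bound, take $x^+=x+u+w$ with $|w|\le\theta$, $|u|\le1$ and $|x|\le N+\omega$. Let $K_f=-1/\omega$ and $\mathcal X_f=[-\theta\omega,\theta\omega]$. Entry 0 has $\Phi_{u,0}^l=0$ for all $l$ and $\alpha_0=1$. Entry 1 is deadbeat, with $\Phi_{u,1}^1=-1$ and $\alpha_1=0$. Both satisfy the hypotheses.

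The state $x(0)=\theta(N+\omega)$ is feasible for entry 0, with $v_i=-\theta$. For entry 1 with any valid terminal set, we have $|v_0|\le1$, $|v_i|\le1-\theta$ for $i\ge1$, and $|z_N|\le(1-\theta)\omega$. Its feasible states therefore satisfy $x\le\theta+(1-\theta)(N+\omega)$. Under $w\equiv\theta$, the state decreases by at most $1-\theta$ per step, which gives the claim. ∎

### 3.4 Dependence on the Constraint Margin

For a particular pair of tubes, the handover can be much faster than in the worst case. Fix load data with $M=2$, and let $S^*(\varepsilon)$ be the least schedule length for the capacity $(1+\varepsilon)h$. For each row $r$, define
$$g_r(\zeta)=\frac1{h_r}\sum_{l=1}^N(a_1^l-a_0^l)_r\,\zeta^l.$$
Rows with $g_r\equiv0$ impose no restriction and are discarded. A remaining row is

- *$j$-tight* if $(\bar a_j)_r=h_r$;
- *slow* if it is both 0-tight and 1-tight and $g_r'(1)\le0$, in which case its *order* is the multiplicity of the zero of $g_r$ at 1;
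- *critical* if it is 0-tight and $g_r$ has a zero in $(0,1)$, or if it is 1-tight and $g_r$ has a zero in $(1,\infty)$.

In a row that is tight for both entries, $-g_r'(1)$ is the mean lag of the old load minus the mean lag of the new load.

**Theorem 7.** For fixed load data with two entries, the following holds as $\varepsilon\downarrow0$.

(i) If there is a slow row and $\kappa$ is the least order of such a row, then $S^*(\varepsilon)=\Theta(\varepsilon^{-1/\kappa})$. If $\kappa=1$, then $\varepsilon S^*(\varepsilon)\to\Delta$, where $\Delta$ is the maximum of $-g_r'(1)$ over the slow rows.

(ii) If there is a critical row but no slow row, then $S^*(\varepsilon)=\Theta(\log(1/\varepsilon))$.

(iii) Otherwise, $S^*(0)<\infty$.

Every order $\kappa\in\{1,\dots,N-1\}$ occurs.

We use Pólya's theorem in the following form. If a real polynomial $F$ is positive on $(0,\infty)$, then $(1+\zeta)^LF(\zeta)$ has nonnegative coefficients for all large $L$.

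*Proof.* We first work with a single row, normalized to $h=1$. For a sequence equal to 0 for $s<0$ and to 1 for $s\ge S$, put $d_s=\lambda(s)-\lambda(s-1)$ and $d(\zeta)=\sum_{s=0}^Sd_s\zeta^s$. Then $d(1)=1$, and $E_t=\ell(t)-\bar a_0$ has the generating function
$$E(\zeta)=g(\zeta)\sum_{s\ge0}\lambda(s)\zeta^s=\frac{g(\zeta)d(\zeta)}{1-\zeta}.\tag{12}$$
In a 0-tight row, admissibility means $E_t\le\varepsilon$ for all $t$.

The problem has a reversal symmetry. Replacing $\lambda(s)$ by $1-\lambda(S-1-s)$ and $a_j^l$ by $a_{1-j}^{N+1-l}$ turns $\ell(t)$ into $\ell(S+N-t)$ and $g(\zeta)$ into $-\zeta^{N+1}g(1/\zeta)$. This exchanges 0-tightness with 1-tightness, and $(0,1)$ with $(1,\infty)$.

*Lower bound for a slow row.* Write $g=(1-\zeta)^\kappa\gamma$ with $\gamma(1)\ne0$. Then $E=(1-\zeta)^{\kappa-1}\gamma d$ is a polynomial of degree less than $S+N$. If $\kappa=1$, then
$$0<-g'(1)=E(1)\le\varepsilon(S+N).\tag{13}$$
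If $\kappa\ge2$, then $E(1)=0$, so $\|E\|_1\le2\varepsilon(S+N)$. Differentiating $\kappa-1$ times at 1 gives
$$(\kappa-1)!\,|\gamma(1)|\le(S+N)^{\kappa-1}\|E\|_1\le2\varepsilon(S+N)^\kappa.$$
In both cases, $S=\Omega(\varepsilon^{-1/\kappa})$.

*Lower bound for a critical row.* By symmetry, assume that the row is 0-tight and $g(\zeta_0)=0$ with $0<\zeta_0<1$. From $\sum_tE_t\zeta_0^t=0$ and $E_t\le\varepsilon$ we obtain
$$|E_t|\le\varepsilon\zeta_0^{-t}/(1-\zeta_0).$$
Fix a circle of radius $\zeta_1<\zeta_0$ about the origin that contains no zero of $g$. On this circle, $\sum_s\lambda(s)\zeta^s=E/g$ has modulus at most $C\varepsilon$, where $C$ does not depend on the schedule. Cauchy's estimate gives $1=\lambda(S)\le C\varepsilon\zeta_1^{-S}$. Hence $S=\Omega(\log(1/\varepsilon))$.

*Combining rows.* For the upper bounds, we choose polynomials $d$ with nonnegative coefficients and $d(1)=1$. These define nondecreasing weights in $[0,1]$. Multiplying $d$ by another such polynomial replaces $\ell$ by an average of its time shifts, which preserves (4). We may therefore treat the rows separately and add the lengths. Let $U_L=(1+\zeta+\dots+\zeta^{L-1})/L$.

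*Rows tight for neither entry.* With $d=U_L$, the first inequality of (11) gives $\ell(t)\le(1+(N-1)/L)\max_j\bar a_j$. This is at most 1 for a fixed large $L$.

*Slow rows.* With $d=U_L^\kappa$, we have
$$E=L^{1-\kappa}(1-\zeta^L)^{\kappa-1}\gamma\,U_L.$$
Its coefficients are $O(L^{-\kappa})$, so length $O(\varepsilon^{-1/\kappa})$ suffices.

*Rows tight for both entries with $g'(1)>0$.* The polynomial $c=g/(1-\zeta)$ has $c(1)<0$. Take $d=((1+\zeta)/2)^L$, so that $E=cd$ and $d_{s+1}/d_s=(L-s)/(s+1)$. Fix a small $\delta>0$ and let $L$ be large.

If $|t-L/2|\le\delta L$, then $d_{t-l}=(1+O(\delta))d_t$ for $0\le l\le\deg c$. Thus $E_t=(c(1)+O(\delta))d_t\le0$. For all other $t$, Hoeffding's inequality gives $d_{t-l}\le e^{-\delta^2L/2}$, so $E_t\le\|c\|_1e^{-\delta^2L/2}$. Length $O(\log(1/\varepsilon))$ therefore suffices.

If the row is not critical, then $c<0$ on $(0,\infty)$. Pólya's theorem then provides a fixed $L$ for which all $E_t\le0$.

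*Rows tight for exactly one entry.* By symmetry, assume that the row is 0-tight, so $g(1)<0$. Give entry 1 an additional load $|g(1)|$ at a lag $N'>N$. This can only increase $\ell$. The new row is tight for both entries and has the polynomial $\tilde g=g+|g(1)|\zeta^{N'}$. For large $N'$ we have $\tilde g'(1)>0$, so the previous case gives length $O(\log(1/\varepsilon))$.

Suppose also that the original row is not critical. Then $g<0$ on $(0,1+\delta]$ for some $\delta>0$, and $\zeta g'/g$ is bounded there. For large $N'$, the function $-g(\zeta)\zeta^{-N'}$ is thus strictly decreasing on $(0,1+\delta]$. On $[1+\delta,\infty)$ it is at most $\|g\|_1(1+\delta)^{N-N'}<|g(1)|$. Hence 1 is the only positive zero of $\tilde g$. The new row is not critical, and a fixed length suffices for $\varepsilon=0$.

This proves (ii), (iii) and the order of growth in (i).

*The constant for $\kappa=1$.* In a slow row of order 1, all but $O(1)$ of the nonzero coefficients of $\gamma U_{L'}$ equal $\gamma(1)/L'$, and the others are $O(1/L')$. Thus $\|\gamma U_{L'}\|_1\le\Delta+O(1/L')$. The single choice $d=U_LU_{L'}$ gives $E_t\le(\Delta+O(1/L'))/L$ in all such rows.

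With $L'=\lceil\varepsilon^{-1/2}\rceil$, a length $\Delta/\varepsilon+O(\varepsilon^{-1/2})$ suffices for these rows. The remaining rows add $O(\varepsilon^{-1/2})$. Together with (13), this proves the limit.

Finally, order $\kappa$ is realized with $h=1$ by taking $a_1$ and $a_0$ as the positive and negative parts of the coefficients of $2^{1-\kappa}\zeta(1-\zeta)^\kappa$. ∎

In Theorem 3, the parameter $\eta$ depends on the capacity. The rates of Theorem 7 also occur for one fixed plant whose constraint set is merely dilated.

**Corollary 8.** For any load data with two entries, there is a plant with two fixed entries, $\mathcal W=[-1,1]^n$ and symmetric box constraints $(1+\varepsilon)(\mathcal X\times\mathcal U)$ such that $T^*=\Theta(1+S^*(\varepsilon))$ in cases (i) and (ii) of Theorem 7, and $T^*=O(1)$ in case (iii).

*Proof.* Use (6) and the gains $K_0,K_1$ without the extra row, with $\mathcal Z_f=\{0\}$. Before dilation, impose $|\nu|\le h+N\mathbf 1$, $\|\psi\|_\infty\le1$, and a fixed box on $(x,u)$ large enough never to restrict the weights. The rows for $\nu$ have loads $a_j^l+\mathbf 1$. The rows for $\psi$ have load 1 at lag 1 for both entries, and no other load. Every schedule for $(1+\varepsilon)h$ is therefore admissible for the plant, so $T^*\le N-1+S^*(\varepsilon)$.

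Conversely, apply the constant disturbance $w_\xi=1$, $w_{\sigma_l}=\mathbf 1$, $w_\psi=0$, and start at the corresponding equilibrium under $K_0$. This state lies in $\mathcal R_0$, since the candidates (5) for entry 0 reach it from the origin. Continue a handover of duration $T$ by (10), and set $\mu(t)=e_0$ for $t<0$.

Robustness to $w_\psi$ forces every mismatch in the last line of (6) to have modulus at most $\varepsilon$. Moreover,
$$\sigma_1(t)=N\mathbf 1+\sum_{l=2}^Na^l(\mu(t+1-l)).$$
The real sequence $\lambda(s)=\mu_1(s)$ thus satisfies $\ell(t)\le(1+C\varepsilon)h$ for a constant $C$ that depends only on the data. It equals 0 for $s<0$ and 1 for $s\ge T+N$. The lower bounds in the proof of Theorem 7 did not use $\lambda(s)\in[0,1]$, so they apply with $S=T+N$. ∎

### 3.5 The Cost of Toeplitz Predictions

Problem (3) uses different weights for different disturbances within one prediction. We now show that this feature is needed for a fast handover.

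Call a controller *Toeplitz* if, at each time, it applies the first input of a nominal trajectory from the current state that satisfies
$$Hy_i+\sum_{l=1}^i\max_{w\in\mathcal W}H\Phi^lw\le b,\qquad i=0,\dots,N-1,\tag{14}$$
for some responses obeying (2). The responses may be chosen anew at every step, and no terminal constraint is required.

Full SLTMPC is Toeplitz. So is the primary process of Sieber et al. (2022), for any memory size, secondary process and regularization. Indeed, its constraints imply (14) for the responses $\sum_j\lambda_j\Phi_j^l$, because the load is a convex function of the response.

**Theorem 9.** Let $N=4$ and $\varepsilon>0$. Consider the data with one row and two entries whose loads, listed by lag, are
$$a_0=(3,0,8,0),\qquad a_1=(0,8,0,3),\qquad h=11+\varepsilon.$$
For all sufficiently small $\eta$, process (3) completes the handover on the plant (6), (7) in seven steps. Every Toeplitz controller needs more than $1/(8\varepsilon)$ steps in the worst case.

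*Proof.* The load difference has generating polynomial $-\zeta(1-\zeta)(3-5\zeta+3\zeta^2)$. As in (12), admissibility reads
$$-3d_{t-1}+5d_{t-2}-3d_{t-3}\le\varepsilon.\tag{15}$$
Take $(d_0,\dots,d_4)=(3,5,6,5,3)/22$. For $t=1,\dots,7$, the left side of (15) equals $-(9,0,2,0,2,0,9)/22$, and otherwise it is zero. Thus $S^*\le4$, and Proposition 1 gives a handover in seven steps.

Now suppose that Toeplitz controllers achieve a fixed handover time $T$ along a sequence $\eta\to0$. The continuation (10) is also Toeplitz. Let $\lambda$ be the limit from Lemma 2 and let $d_s$ be its increments, so that $d_s=0$ for $s\le2$.

Fix $s\ge3$ and consider the prediction made at time $k=s+1$. By (14), the trajectory
$$y(k+i)=y_i+\sum_{l=1}^i\Phi^lw(k+i-l),\qquad i=0,\dots,3,$$
satisfies the constraints for all disturbances. Under pure disturbances, (8) and (9) thus apply to it for $t\le k+2$.

Let $\bar\mu_i$ be the $\mu$-part of $y_i$, and let $\varphi_l$ be the response of $\mu$ to $w_\xi$ at lag $l$. Choosing $(w_\xi(k),w_\xi(k+1))=(0,0)$ and $(1,0)$ in (8) shows that $\bar\mu_1$, $\bar\mu_2$ and $\bar\mu_2+\varphi_2$ are $O(\eta^2)$. Under $(1,1)$, the predicted inputs $\mu(k+1)$ and $\mu(k+2)$ therefore both equal $\varphi_1+O(\eta^2)$. Along a further subsequence, they converge to a common weight $\lambda'$.

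By (9), inequality (15) holds at $t=s+2$ and $t=s+3$ with $\lambda(s+1)$ and $\lambda(s+2)$ both replaced by $\lambda'$. Writing $d'=\lambda'-\lambda(s)$, we obtain
$$-3d'+5d_s-3d_{s-1}\le\varepsilon,\qquad 5d'-3d_s\le\varepsilon.$$
Five times the first inequality plus three times the second gives
$$16d_s\le15d_{s-1}+8\varepsilon.$$
By induction, $d_s\le8\varepsilon$ for all $s$. Hence $1=\lambda(T)\le8\varepsilon(T-2)$. Each of the finitely many integers $0\le T\le1/(8\varepsilon)$ is therefore excluded for small $\eta$. ∎

**Remark 1.** Theorem 9 does not cover the non-Toeplitz responses of Sieber et al. (2024). Theorems 3 and 4 hold for all controllers, so they do cover that scheme.

## 4. Numerical Results

The values in this section follow from the formulas above and involve no simulation.

Sieber et al. (2022) use the horizon $N=8$ and update the memory every $\tau=5$ steps. With these values and $\theta=0.95$, Theorem 4 gives a worst-case handover time of exactly $7\cdot19=133$ steps. By Corollary 5, a first-in-first-out memory with 29 slots always suffices, while 27 slots can fail. These figures are worst cases over plants and do not describe the particular plant simulated in that paper.

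Table 1 illustrates Theorem 7 for $N=4$ and one row. In each line both entries have total load $h$, so the steady-state tightening does not distinguish the five cases. The rate is determined by how the load is distributed over the lags.

**Table 1.** Shortest schedules for the capacity $(1+\varepsilon)h$.

| Old load $a_0$ | New load $a_1$ | $h\,g(\zeta)/\zeta$ | $S^*(\varepsilon)$ |
|---|---|---|---|
| $(0,0,0,1)$ | $(1,0,0,0)$ | $1-\zeta^3$ | $\sim3/\varepsilon$ |
| $(0,2,0,0)$ | $(1,0,1,0)$ | $(1-\zeta)^2$ | $\Theta(\varepsilon^{-1/2})$ |
| $(0,3,0,1)$ | $(1,0,3,0)$ | $(1-\zeta)^3$ | $\Theta(\varepsilon^{-1/3})$ |
| $(0,3,0,0)$ | $(1,0,2,0)$ | $(1-\zeta)(1-2\zeta)$ | $\Theta(\log(1/\varepsilon))$ |
| $(3,0,8,0)$ | $(0,8,0,3)$ | $-(1-\zeta)(3-5\zeta+3\zeta^2)$ | $\le4$ |

## 5. Conclusions

For tubes with a common terminal set and a positive constraint margin, the feasibility guarantee of asynchronous tube-MPC can be strengthened to a deadline for retiring an old tube. Scheduling the fusion weights achieves this with a primary problem of the size of tube-MPC. No controller can guarantee an earlier deadline for all plants, and controllers with Toeplitz predictions can be arbitrarily slower. A particular plant may still permit a faster handover than its tightenings suggest. Theorem 3 allows any number of entries, but the classification of rates covers two, and it remains open which rates arise when further stored tubes assist the handover.
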